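# Anchored SPIDER-EM: the optimal cost of likelihood maximization with many observations and many latent values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental Expectation Maximization (EM) algorithms sample the observations but sum exactly over the latent variable. We count the cost of both sums. For $n$ observations, $m$ latent values and smooth complete-data log-likelihoods, we determine, up to factors $\log m$, how many complete-data evaluations are necessary and sufficient to make the mean squared gradient at most $\epsilon$. Without further assumptions, the answer is $\sqrt{nm}\,\epsilon^{-1}+nm^{3/4}\epsilon^{-3/4}+nm\,\epsilon^{-1/2}$. When the differences between complete-data scores are bounded and $\epsilon\lesssim 1/n$, it is $nm/\{\sqrt\epsilon\log(1+\sqrt{nm\epsilon})\}$ up to constants. The latter rate is attained by a variant of Geom-SPIDER-EM which is cheaper than the original by a factor of up to $\sqrt m$. The lower bounds hold for all randomized algorithms.

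**Keywords.** Latent variable models, Expectation Maximization, Variance reduction, Nonconvex optimization, Oracle complexity.

## 1. Introduction

Fitting a latent variable model to a large data set involves two nested sums, one over the examples and one over the values of the latent variable. We consider the nonconvex problem
$$
\operatorname{Argmin}_{\theta\in\mathbb R^d}F(\theta),\qquad F:=\frac1n\sum_{i=1}^n\mathcal L_i,\qquad \mathcal L_i(\theta):=-\log\sum_{z=1}^m e^{\ell_{i,z}(\theta)},\tag{1}
$$
where $\ell_{i,z}$ is the possibly penalized complete-data log-likelihood of example $i$ with latent value $z$. Finite mixtures, mixtures of experts and models with discretized random effects have this form. One iteration of EM [1] evaluates all $N:=nm$ terms.

Incremental EM methods [2] reduce the cost of the outer sum. Using the recursive estimators of [5–7], SPIDER-EM and Geom-SPIDER-EM of Fort, Moulines and Wai [3, 4] reach $\epsilon$-approximate stationarity with $O(n+\sqrt n/\epsilon)$ conditional expectations. This order is optimal for general smooth finite sums [8], but it leaves two questions open. First, each conditional expectation costs $m$ evaluations, so the total is $O(nm+m\sqrt n/\epsilon)$. Can the inner sum be accelerated too? Second, the analysis needs Lipschitz conditional expectations, whereas batch EM does not [9]. What is possible without this assumption?

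Several methods address the inner sum. The Monte Carlo version of SPIDER-EM in [10] uses $O(\sqrt n/\epsilon^2)$ Monte Carlo draws. Sparse and sampled E-steps for mixtures appear in [2, 11]. Coupled compositional optimization gives $O(n\sqrt m/\epsilon)$ [12], but it needs Lipschitz and smooth outer functions, and $-\log$ is neither unless the likelihoods are bounded away from zero. To our knowledge, the complexity of (1) has not been determined.

Our first contribution is an algorithm, Anchored SPIDER-EM, which is incremental in both $i$ and $z$. Our second and main contribution is a set of matching upper and lower bounds (Theorem 5). If the $\ell_{i,z}$ are only assumed smooth, the optimal number of evaluations is
$$
\frac{\sqrt{nm}}{\epsilon}+\frac{n\,m^{3/4}}{\epsilon^{3/4}}+\frac{nm}{\sqrt\epsilon}
$$
up to factors $\log m$. If in addition the score differences are bounded and $\epsilon\lesssim1/n$, it is
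$$
\frac{nm}{\sqrt\epsilon\,\log(1+\sqrt{nm\epsilon})}
$$
up to constants. The theorem also gives the dependence on the size of the score differences, which interpolates between these cases.

Some ingredients are borrowed. Reusing an old posterior is classical in Monte Carlo EM [13], and sampling a softmax inside a small ball is used in convex optimization in [14, 15]. Our swap increment uses the symmetrization behind infinite swapping [16]. Linearizing the inner functions is the prox-linear idea [17], and our jumps are derandomized Stochastic EM steps [18]. The lower bound uses gated chains [19, 20], information spread over all components [8], and information hidden at a random index [14]. Its new mechanism is a posterior which turns hidden function *values* into gradients.

**Notations.** We set $[n]:=\{1,\dots,n\}$ and $a\wedge b:=\min(a,b)$. The letters $c,C$ denote positive universal constants which may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$. KL is the Kullback–Leibler divergence.

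## 2. EM-based methods and the cost of the E-step

Throughout, $m\ge2$, $\Delta\ge1\ge\epsilon>0$ and $\kappa\in[1,\infty]$.

**A1.** *Each $\ell_{i,z}$ has a $1$-Lipschitz gradient on $\mathbb R^d$, and $F(0)-\inf F\le\Delta$.*

**A2.** *For all $i,z,z',\theta$: $\|\nabla\ell_{i,z}(\theta)-\nabla\ell_{i,z'}(\theta)\|^2\le\kappa$.*

A2 is void when $\kappa=\infty$, and $\nabla F$ then need not be Lipschitz. The constant $1$ in A1 is a normalization. For a Lipschitz constant $L$ and score differences bounded by $G$, rescaling $\theta$ replaces $\epsilon$ with $\epsilon/L$ and gives $\kappa=\max(1,G^2/L)$.

A *call* at $(i,z,\theta)$ returns $\ell_{i,z}(\theta)$ and $\nabla\ell_{i,z}(\theta)$. A *full pass* makes the $N$ calls at one point. Consider all randomized algorithms whose output satisfies $\mathbb E\|\nabla F(\hat\theta)\|^2\le\epsilon$ on every instance of A1–A2, in every dimension. We denote by $\mathcal K$ the infimum of their worst-case expected numbers of calls.

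The methods below look for a root of a mean field
$$
h(x)=\frac1n\sum_{i,z}p_i(z;x)H_{i,z}(x),\qquad p_i(z;x)\propto e^{\ell_{i,z}(x)}.\tag{2}
$$
They rely on a Lyapunov function $W$, a step size $\gamma$ and positive constants $a_1,a_2,a_3$ such that, for all $x,S$ and $x'=x+\gamma S$,
$$
W(x')\le W(x)-a_1\|h(x)\|^2+a_2\|S-h(x)\|^2-a_3\mathsf D(x,x'),\tag{3}
$$
where $\mathsf D(x,x')\ge\|x'-x\|^2$. There are two cases of interest.

**Parameter space (gradient EM).** Take $x=\theta$, $W=F$ and $H_{i,z}=\nabla\ell_{i,z}$, so that $h=-\nabla F$. Let $\mathsf K(\theta,\theta'):=n^{-1}\sum_i\mathrm{KL}(p_i(\cdot;\theta)\|p_i(\cdot;\theta'))$. The EM identity [1] and A1 give
$$
F(\theta')-F(\theta)+\mathsf K(\theta,\theta')=-\frac1n\sum_{i,z}p_i(z;\theta)\{\ell_{i,z}(\theta')-\ell_{i,z}(\theta)\}\le-\langle h(\theta),\theta'-\theta\rangle+\tfrac12\|\theta'-\theta\|^2 .
$$
Since $2\langle h,S\rangle=\|h\|^2+\|S\|^2-\|S-h\|^2$, (3) holds with
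$$\gamma=a_3=1/2,\qquad a_1=a_2=1/4,\qquad \mathsf D=\|\theta'-\theta\|^2+\mathsf K .$$

**Expectation space (EM).** Let $\ell_{i,z}(\theta)=c_i(z)+\langle s_i(z),\phi(\theta)\rangle-\psi(\theta)$, with M-step map $\mathsf T$. Take $x=s$, $W=F\circ\mathsf T$ and $H_{i,z}(s)=s_i(z)-s$, and read $\ell_{i,z}\circ\mathsf T$ for $\ell_{i,z}$ in (2). Here we replace the smoothness in A1 with the assumptions of [4]. They state that $\nabla W=-Bh$ is $L_W$-Lipschitz, where $B=\nabla(\phi\circ\mathsf T)$ is symmetric with spectrum in $[v_{\min},v_{\max}]\subset(0,\infty)$. The same polarization, in the scalar product defined by $B$, gives (3) with
$$\gamma=\frac{v_{\min}}{2L_W},\quad a_1=\frac{\gamma v_{\min}}2,\quad a_2=\frac{\gamma v_{\max}}2,\quad a_3=\frac{v_{\min}}{4\gamma},\quad \mathsf D=\|s'-s\|^2 .$$

## 3. The Anchored SPIDER-EM algorithm

Geom-SPIDER-EM keeps only the mean field from a full pass. Our algorithm also keeps the table of individual results, and reuses it while the iterates stay in a *trust set* $\mathcal T$. This set contains the *anchor* $\bar x$ at which the table was computed, and lies in the ball of radius $r$ around it.

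The operation $\mathrm{Reset}(x)$ chooses an anchor with $W(\bar x)\le W(x)$, stores a full pass at $\bar x$, and returns $(\bar x,h(\bar x))$. Unless stated otherwise, $\bar x=x$.

> **Algorithm 1 (Anchored SPIDER-EM).** Data: $x_{\rm init}$, $K,\mathsf b\in\mathbb N^\star$, $\mathsf p\in(0,1]$, $r>0$.
>
> 1. $(x_0,\mathsf S_0)=\mathrm{Reset}(x_{\rm init})$.
> 2. For $k=0,\dots,K-1$:
>    - set $x'_k=x_k+\gamma\mathsf S_k$ and toss a coin with head probability $\mathsf p$;
>    - on heads, or if $x'_k\notin\mathcal T$, set $(x_{k+1},\mathsf S_{k+1})=\mathrm{Reset}(x'_k)$;
>    - otherwise set $x_{k+1}=x_k'$ and $\mathsf S_{k+1}=\mathsf S_k+\mathsf b^{-1}\sum_{l\le\mathsf b}U^{(l)}(x_k,x'_k)$.
> 3. Return $\hat x$, drawn uniformly among $x_0,\dots,x_{K-1}$.

The $U^{(l)}$ are independent copies of a random *increment* which costs at most $\mathsf c\ge1$ calls on average. For some $\Lambda\ge1$ and all $x,x'\in\mathcal T$, it must satisfy
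$$
\mathbb E\,U(x,x')=h(x')-h(x),\qquad \mathbb E\|U-\mathbb EU\|^2\le\Lambda^2\,\mathsf D(x,x').\tag{4}
$$
The difficulty is to obtain (4) without computing the normalizing constants of the posteriors, which cost $m$ calls each. We give two constructions.

**Swap increments.** Let $\mathcal T$ be the whole ball. Draw $i$ uniformly, then $Z\sim p_i(\cdot;x)$ and $Z'\sim p_i(\cdot;x')$ independently, and set
$$
\begin{aligned}
U&:=H_{i,Z'}(x')-H_{i,Z'}(x)+\tanh(\vartheta/2)\,\{H_{i,Z'}(x)-H_{i,Z}(x)\},\\
\vartheta&:=\ell_{i,Z'}(x')-\ell_{i,Z'}(x)-\ell_{i,Z}(x')+\ell_{i,Z}(x).
\end{aligned}
$$

**Proposition 1.** *Suppose that each $H_{i,z}$ is $1$-Lipschitz, that $\|H_{i,z}-H_{i,z'}\|\le G_1$, and that each $\ell_{i,z}-\ell_{i,z'}$ is $G_2$-Lipschitz. Then (4) holds with $\Lambda=1+G_1G_2/2$ and $\mathsf c=Ce^{2G_2r}$.*

In the parameter space, $G_1=G_2=\sqrt\kappa$. In the expectation space, $G_1$ is a bound on $\|s_i(z)-s_i(z')\|$ and $G_2=v_{\max}G_1$.

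**Linearized increments.** This construction works in the parameter space and allows $\kappa=\infty$. Let $r\le1/2$ and $\Gamma^2:=20\,\{\kappa\wedge(n\log m)\}$. The trace of the missing information is
$$
V(\theta):=\frac1n\sum_{i,z}p_i(z;\theta)\,\|\nabla\ell_{i,z}(\theta)+\nabla\mathcal L_i(\theta)\|^2 .
$$
Replace every $\ell_{i,z}$ with its first-order expansion at the anchor $\bar\theta$. Denote by $F^0,\mathcal L_i^0,q_i,V^0$ the resulting versions of $F,\mathcal L_i,p_i,V$; they are computable from the table. Set
$$\mathcal T:=\{\theta:\|\theta-\bar\theta\|\le r,\ V^0(\theta)\le\Gamma^2\}.$$

**Proposition 2.** *Assume A1 and A2.*

*(a) There are increments satisfying (4) with $\Lambda=C(1+r\Gamma)$ and $\mathsf c=C$.*

*(b) Every point of the ball outside $\mathcal T$ satisfies $3V(\theta)+1>\Gamma^2$. At any point where this inequality holds, a full pass yields a point $\theta^+$ with $F(\theta^+)\le F(\theta)-1$.*

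Here Reset repeats the *jump* $\theta\leftarrow\theta^+$ until $3V(\theta)+1\le\Gamma^2$. It terminates because $F$ is bounded below. Since $V^0=V$ at the anchor, the anchor belongs to $\mathcal T$.

**Theorem 3.** *Assume (3), (4) and $W(x_{\rm init})-\inf W\le\Delta_0$. Let $\mathsf p=1$ or $\mathsf{pb}\ge2a_2\Lambda^2/a_3$. Let $\mathcal N$ count the iterations at which $x'_k$ leaves the ball, and let $\mathcal J$ be the total decrease of $W$ inside the resets. Then*
$$
\mathbb E\|h(\hat x)\|^2\le\frac{\Delta_0}{a_1K},\qquad \mathbb E\mathcal N\le\frac1r\sqrt{\frac{2K\Delta_0}{a_3}},\qquad\mathbb E\mathcal J\le\Delta_0 .
$$

**Complexity for $\epsilon$-approximate stationarity.** Take $\Delta_0=\Delta$, $K=\lceil\Delta/(a_1\epsilon)\rceil$, $\mathsf p=1\wedge\Lambda\sqrt{\mathsf c/N}$ and the smallest admissible $\mathsf b$. The increments and the resets caused by the coin cost $O(\Lambda\sqrt{\mathsf cN})$ per iteration. By Proposition 2(b), the other full passes number at most $1+\mathcal N+2\mathcal J$. The expected number of calls is therefore
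$$
O\Big(N\Delta+\frac{N\Delta}{r\sqrt\epsilon}+\frac{\Lambda\sqrt{\mathsf cN}\,\Delta}{\epsilon}\Big),\tag{5}
$$
with a universal constant in the parameter space.

In the expectation space, take swap increments with $r=1$, and regard $\Delta,G_1,L_W,v_{\min},v_{\max}$ as constants. The algorithm makes $O(1/\epsilon)$ M-steps, as Geom-SPIDER-EM does. Its number of calls is
$$O(\sqrt{nm}/\epsilon+nm/\sqrt\epsilon)\quad\text{instead of}\quad O(nm+m\sqrt n/\epsilon).$$
The gain starts at $\epsilon\asymp1/n$ and reaches $\sqrt m$ at $\epsilon\asymp1/(nm)$. The table holds $nm$ posterior weights. With alias sampling, the work outside the M-steps is a constant number of vector operations per call.

**Linear rate.** In the same setting, suppose that $W-\inf W\le\tau_0\|\nabla W\|^2$ with $\tau_0\ge1$. By Theorem 3, a run with $K=\lceil2\tau_0v_{\max}^2/a_1\rceil$ halves the expected gap. Restart from its output. Run number $t$ then leaves the ball $O(\sqrt{\tau_0\Delta2^{-t}})$ times on average, which is summable in $t$. An expected gap $\epsilon$ thus costs
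$$O\big((N+\tau_0\sqrt N)\log(2\Delta/\epsilon)+N\sqrt{\tau_0\Delta}\big)$$
calls. With exact E-steps, the term $\tau_0\sqrt{nm}$ would be $\tau_0m\sqrt n$.

## 4. Optimal complexity

Set $\bar\kappa:=\kappa\wedge n$.

**Theorem 4.** *There is a universal $c_1>0$ such that, if $\epsilon\log^2(2m)\le c_1$ and $n\epsilon\le c_1\kappa$, then*
$$
\mathcal K\ge c\,\Delta\Big\{\frac{\sqrt N}{\epsilon}+\frac{N}{\sqrt\epsilon\,\log\big(1+(N\epsilon/\bar\kappa)^{1/4}\big)}\Big\}.
$$

Together with (5), this leads to our main result.

**Theorem 5.** *There is a universal $c_0>0$ such that the following holds whenever $\epsilon\log^2(2m)\le c_0$.*

*(i) If $n\epsilon\le c_0\kappa$, and in particular if $\kappa=\infty$, then*
$$
c\,\Delta\Big\{\frac{\sqrt N}{\epsilon}+\frac{N^{3/4}\bar\kappa^{1/4}}{\epsilon^{3/4}}+\frac{N}{\sqrt\epsilon\log m}\Big\}\le\mathcal K\le C\Delta\Big\{\frac{\sqrt N}{\epsilon}+\frac{N^{3/4}\{\kappa\wedge(n\log m)\}^{1/4}}{\epsilon^{3/4}}+\frac{N}{\sqrt\epsilon}\Big\}.
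$$

*(ii) If $\kappa=1$ and $n\epsilon\le c_0$, then*
$$\mathcal K\asymp\frac{N\Delta}{\sqrt\epsilon\,\log(1+\sqrt{N\epsilon})}.$$

*(iii) If $n\epsilon>c_0\kappa$, then*
$$
c\Big\{n+\frac{\sqrt n\Delta}{\epsilon}+\frac{m\kappa\Delta}{\epsilon^{3/2}\log m}\Big\}\le\mathcal K\le C\Big\{n+\frac{\sqrt n\Delta}{\epsilon}+\frac{m\kappa\Delta}{\epsilon^{3/2}}\Big\}.
$$

As $\epsilon\to0$, the cost is that of an ordinary smooth sum of $nm$ terms, whatever $\kappa$ is. For two latent values and $\kappa=\infty$, it is $\mathcal K\asymp\Delta(\sqrt n/\epsilon+n/\epsilon^{3/4})$. So without a Lipschitz E-step the batch rate $n/\epsilon$ can be improved, but the rate $n+\sqrt n/\epsilon$ is out of reach. In regime (iii), exact E-steps on subsamples, with partial resets as in [4], are optimal up to $\log m$.

These results have two limits. The lower bounds concern black-box components in arbitrary dimension; they do not apply to a fixed, known exponential family, which one pass can reveal entirely. The linearized increments save calls but not arithmetic, since evaluating the linearized model takes $O(Nd)$ operations per iteration. The swap increments save both.

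---

# Supplementary material

## 5. Proofs of Propositions 1 and 2 and of Theorem 3

**Proof of Proposition 1.** Fix $i$ and drop it from the notation. Put $w(z,z'):=p(z;x)p(z';x')$ and $\tilde w(z,z'):=w(z',z)$. The normalizing constants cancel in $w/\tilde w=e^{\vartheta}$, so $\tanh(\vartheta/2)=(w-\tilde w)/(w+\tilde w)$. Both this function and $A(z,z'):=H_{z'}(x)-H_z(x)$ are antisymmetric. Hence
$$
\sum_{z,z'}w\,\frac{w-\tilde w}{w+\tilde w}A=\frac12\sum_{z,z'}(w-\tilde w)A=\sum_{z,z'}wA .
$$
Thus $\mathbb EU=\mathbb E[H_{Z'}(x')-H_Z(x)]$, which gives the first part of (4) after averaging over $i$. Since $|\vartheta|\le G_2\|x'-x\|$, we have $\|U\|\le(1+G_1G_2/2)\|x'-x\|$.

To sample $p(\cdot;x)$, put $\delta_z:=\ell_z(x)-\ell_z(\bar x)$. Propose $z\sim p(\cdot;\bar x)$ from the table, and accept it with probability $\exp(\delta_z-\delta_1-G_2r)\in[e^{-2G_2r},1]$. The accepted value has law $p(\cdot;x)$, and the mean number of proposals is at most $e^{2G_2r}$. ∎

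**Proof of Proposition 2(a).** Say that a quantity $X$ is *simulable with bound $B$* if $B$ is computable from the table and we can draw $\hat X$ with $\mathbb E\hat X=X$ and $\|\hat X\|\le B$ almost surely. Two rules preserve this property.

- A product is simulable with the product of the bounds, by independent draws. The costs add.
- A sum $\sum_\omega X_\omega$ is simulable with bound $B=\sum_\omega B_\omega$: pick $\omega$ with probability $B_\omega/B$ and return $(B/B_\omega)\hat X_\omega$. The cost is the corresponding average of the costs.

Fix $\theta,\theta'\in\mathcal T$, put $\delta:=\|\theta'-\theta\|$, and mark evaluation at $\theta'$ with a prime. Fix $i$. Let $g_z:=\nabla\ell_{i,z}(\bar\theta)$, let $\rho_z$ be the remainder of the first-order expansion of $\ell_{i,z}$ at $\bar\theta$, and let $\eta_z:=1-e^{\rho_z}$. On the ball, A1 gives $|\rho_z|\le r^2/2\le1/8$ and $\|\nabla\rho_z\|\le r$. Therefore
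$$|\eta_z|\le r^2,\qquad\|\nabla\eta_z\|\le2r,\qquad\|\nabla\eta'_z-\nabla\eta_z\|\le2\delta .$$
With $q_z:=q_i(z;\cdot)$ and $\eta:=\sum_zq_z\eta_z$, we have $\mathcal L_i-\mathcal L^0_i=-\log(1-\eta)$. The increment of the gradient of this function is
$$
X_i=\frac{\nabla\eta'-\nabla\eta}{1-\eta'}+\frac{(\eta'-\eta)\nabla\eta}{(1-\eta')(1-\eta)}.\tag{6}
$$

Set
$$\sigma_i^2:=\tfrac12\sum_{z,w}q_zq_w\|g_z-g_w\|^2,\qquad \mathsf d_i^2:=\sum_z(\sqrt{q'_z}-\sqrt{q_z})^2,$$
so that $V^0(\theta)=n^{-1}\sum_i\sigma_i^2$. We have $\nabla q_z=\sum_wq_zq_w(g_z-g_w)$. The Cauchy–Schwarz inequality and the bound $\sum_{z,w}(\sqrt{q'_zq'_w}-\sqrt{q_zq_w})^2\le2\mathsf d_i^2$ give
$$
\sum_z|q'_z-q_z|\le2\mathsf d_i,\qquad\sum_z\|\nabla q_z\|\le\sigma_i,\qquad\sum_z\|\nabla q'_z-\nabla q_z\|\le2\mathsf d_i(\sigma_i+\sigma'_i).
$$
Apply the sum rule over $z$ to $\eta$, to $\nabla\eta=\sum_z(q_z\nabla\eta_z+\eta_z\nabla q_z)$, and to their increments. Each is simulable with at most two calls:

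| Quantity | Bound at most |
|---|---|
| $\eta$, $\eta'$ | $r^2$ |
| $\nabla\eta$ | $2r+r^2\sigma_i$ |
| $\eta'-\eta$ | $2r^2\mathsf d_i+2r\delta$ |
| $\nabla\eta'-\nabla\eta$ | $4r\mathsf d_i+2\delta+2r^2\mathsf d_i(\sigma_i+\sigma_i')+2r\delta\sigma_i$ |

In the series $(1-\eta)^{-1}=\sum_{j\ge0}\eta^j$, term $j$ has bound $r^{2j}\le4^{-j}$ and cost $O(j)$. So the series is simulable with bound $4/3$ and mean cost $O(1)$, and likewise for $\eta'$. By (6), $X_i$ is simulable at mean cost $O(1)$ with bound at most $C(\delta+\mathsf d_i)(1+r\sigma_i+r\sigma'_i)$.

It remains to control $\mathsf d_i$. Write $p_z:=p_i(z;\cdot)$. The vector $\sqrt q$ is the Euclidean normalization of $a:=(e^{-\rho_z/2}\sqrt{p_z})_z$, and $\|a\|\ge e^{-1/16}$. Hence
$$
\mathsf d_i\le\frac{2\|a'-a\|}{\|a\|}\le3\big(\|\sqrt{p'}-\sqrt p\|+\delta\big)\le3\big(\mathrm{KL}(p\|p')^{1/2}+\delta\big).
$$
Now use the sum rule over $i$, Cauchy–Schwarz, and $V^0\le\Gamma^2$ at $\theta$ and $\theta'$. They show that $X:=n^{-1}\sum_iX_i$ is simulable with bound at most $C(1+r\Gamma)\,\mathsf D(\theta,\theta')^{1/2}$. Take $U:=\nabla F^0(\theta)-\nabla F^0(\theta')-\hat X$. ∎

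**Proof of Proposition 2(b).** On the ball, $q_z\le e^{1/4}p_z$ and $\|g_z-\nabla\ell_{i,z}(\theta)\|\le r$. A variance is at most the second moment around any point, so $V^0\le e^{1/4}(2V+2r^2)\le3V+1$. This proves the first claim.

Suppose that $3V(\theta)+1>\Gamma^2$. Since $V\le\kappa$, we must have $\Gamma^2=20n\log m$, and so $V(\theta)\ge6n\log m$. For $\mathbf z\in[m]^n$, the function $f_{\mathbf z}:=-n^{-1}\sum_i\ell_{i,z_i}$ majorizes $F$ and has a $1$-Lipschitz gradient. Thus
$$
F(\theta-\nabla f_{\mathbf z}(\theta))\le f_{\mathbf z}(\theta)-\tfrac12\|\nabla f_{\mathbf z}(\theta)\|^2 .
$$
Draw the $z_i$ independently from $p_i(\cdot;\theta)$. The mean of $f_{\mathbf z}(\theta)$ is $F(\theta)$ plus the average posterior entropy, which is at most $\log m$. The mean of $\|\nabla f_{\mathbf z}(\theta)\|^2$ is at least $V(\theta)/n$. The right-hand side therefore has mean at most $F(\theta)-2\log m\le F(\theta)-1$.

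Its conditional expectations given $z_1,\dots,z_i$ are explicit from the full pass. Fixing the $z_i$ one at a time, without increasing this expectation, gives a suitable $\theta^+=\theta-\nabla f_{\mathbf z}(\theta)$. ∎

**Proof of Theorem 3.** This is the potential argument of [7], with additional resets. Let $e_k:=\mathsf S_k-h(x_k)$ and $\mathsf D_k:=\mathsf D(x_k,x'_k)$, and let $\mathcal F_k$ be the past before coin number $k$. The point $x'_k$ is $\mathcal F_k$-measurable, $x_k\in\mathcal T$, and a reset cancels the error. So (4) gives
$$
\mathbb E[\|e_{k+1}\|^2\mid\mathcal F_k]\le(1-\mathsf p)\big(\|e_k\|^2+\Lambda^2\mathsf D_k/\mathsf b\big).
$$
Multiply by $a_2/\mathsf p$, add (3), and sum over $k$. Since $e_0=0$,
$$
\sum_{k<K}\mathbb E\Big[a_1\|h(x_k)\|^2+\frac{a_3}2\mathsf D_k\Big]+\mathbb E\mathcal J\le\Delta_0 .
$$
This gives the first and third bounds. Each exit from the ball requires a path of length greater than $r$ since the last reset. Hence $r\mathcal N\le\sum_{k<K}\mathsf D_k^{1/2}$, and Cauchy–Schwarz gives the second bound. ∎

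## 6. Proof of Theorem 4

The hard objective is a chain of $J$ levels with no near-stationary point before the last one. Level $j$ is locked until a register $v$ correlates with a hidden sign vector $\xi_j$. The gradient of $F$ pushes $v$ towards $\xi_j$. However, a call reveals at most one sign, and only if it uses the right latent value.

### 6.1. The instances

Put $\lambda:=C_0\sqrt\epsilon$, where the universal constant $C_0$ is fixed in Section 6.3. We choose $c_1$ last. We may therefore assume that $16n\lambda^2\le\bar\kappa$ and that $\lambda\log(2m)$ is smaller than any prescribed universal constant.

There are two families of instances. In both, $M:=nk$.

- **Family I**, used when $\lambda\sqrt N\le1/4$: $k:=m$, $\bar m:=1$ and $R:=\lambda\sqrt N$.
- **Family II**:
$$
k:=\lfloor m/2\rfloor\wedge\Big\lfloor\frac{\bar\kappa}{16n\lambda^2}\Big\rfloor,\quad\bar m:=\Big\lfloor\frac m{2k}\Big\rfloor,\quad\rho:=\lambda\sqrt{M/\bar\kappa},\quad R:=\sqrt\rho+\log\bar m,\quad\tau:=\frac{\lambda R}\rho .
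$$

In Family II, $\lambda\le\rho\le1/4$. If $\bar m>1$, then $k\ge\bar\kappa/(32n\lambda^2)$, so $M\ge1/(32\lambda^2)$, $\rho\ge1/6$ and $\bar m\le16N\lambda^2/\bar\kappa$. It follows that
$$
\lambda R\le\tau\le\sqrt\lambda+6\lambda\log m,\qquad R\le C\log\big(1+(N\lambda^2/\bar\kappa)^{1/4}\big).\tag{7}
$$
Thus $\tau$ is as small as we wish. In both families, $M\bar m\ge N/4$, $\lambda\le R$, and $\lambda R$ is as small as we wish.

The integers $J$ and $D$ are fixed later. Equip $\mathbb R^D$ and $\mathbb R^M$ with their normalized scalar products, which average over the coordinates. Norms and gradients refer to these products, and $\tanh$, $\operatorname{sech}$ and products of vectors act coordinatewise. The parameter is
$$\theta=R\,(x,v),\qquad x=(x_1,\dots,x_J)\in(\mathbb R^D)^J,\quad v\in\mathbb R^M .$$
The coordinates of $v$ are indexed by $a=(i,g)\in[n]\times[k]$.

The hidden data of level $j$ are $u_j\in\{\pm1\}^D$, $\xi_j\in\{\pm1\}^M$ and $\zeta_j\in[\bar m]^M$, all independent and uniform. Set
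$$y_0:=1,\qquad y_j:=\langle u_j,\tanh x_j\rangle,\qquad\pi_j:=\langle\xi_j,\tanh v\rangle .$$
These functions, their gradients and their Hessians are bounded by $1$.

For $l=1,2,3$, let $\Psi_l$ be smooth and nondecreasing, equal to $0$ on $(-\infty,l/8]$ and to $1$ on $[(l+1)/8,\infty)$. Put $\Psi:=\Psi_3\circ\Psi_2$ and
$$
\Sigma_j:=\sum_{l\ge j}\Psi_1(y_l),\qquad b_j:=\Psi_2(y_{j-1})\{1-\Psi_1(\Sigma_j)\},
$$
$$
\alpha_j:=\Psi_1(b_j),\qquad\beta_j:=\Psi_2(b_j),\qquad\omega_j:=\Psi_3(b_j).
$$
We use three properties of these gates.

1. The function $b_j$ vanishes outside the closed set $S_j:=\{y_{j-1}\ge1/4,\ \Sigma_j\le1/4\}$. These sets are disjoint, because $\Sigma_{j'}\ge1$ on $S_j$ for $j'<j$. So near any point, at most one $b_j$ is nonzero.
2. The first two derivatives of $b_j$ are bounded by $C$, uniformly in $J$. Indeed, $\nabla^2\Sigma_j$ is block diagonal, and $(\Psi_1')^2\le2\|\Psi_1''\|_\infty\Psi_1$ gives $\|\nabla\Sigma_j\|^2\le C\Sigma_j\le C$ on $S_j$.
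3. If $\beta_j\neq0$, then $\alpha_j=1$.

Let $\bar v$ be the projection of $v$ on the cube $[-2,2]^M$. Define the chain, the lock, and the part common to all components:
$$
\begin{aligned}
\Phi&:=\sum_j\Big\{\tfrac12\|x_j\|^2-\Psi(y_{j-1})(1+y_j)\Big\},\\
\Omega&:=\sum_j\omega_j(1+y_j)\{1-\Psi_1(\pi_j)\},\\
P&:=\lambda R\Big\{A(\Phi+\Omega)+\tfrac12\|v\|^2+\tfrac B2\|v-\bar v\|^2\Big\}.
\end{aligned}
$$
The numbers $A,B$ are fixed after Lemma 6.

In **Family I**, the latent value is $z=g\in[k]$. Let $\chi$ be a fixed smooth function with compact support, $|\chi|\le3$, and $\chi(s)=s$ on $[-2,2]$. With $a=(i,g)$, set
$$
\ell_{i,z}:=-P+\sum_j\log\big\{1+R^2\beta_j\xi_{j,a}\,\chi(v_a/\sqrt M)\big\}.
$$

In **Family II**, the latent value is $z=(g,\zeta,\sigma)\in[k]\times[\bar m]\times\{\pm1\}$. Put $\alpha:=\sum_j\alpha_j$ and $Q:=n^{-1}\sum_i\log\sum_g\cosh(\tau v_{i,g})$. With $a=(i,g)$, set
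$$
\begin{aligned}
\ell_{i,z}:={}&-P-Q+\sigma\tau v_a-\log(\bar m-1+\bar m^{\alpha})\\
&+\sum_j\mathbf 1\{\zeta=\zeta_{j,a}\}\Big[\alpha_j\log\bar m+\log\big\{1+(2-1/\bar m)\,\sigma\xi_{j,a}\rho\beta_j\big\}\Big].
\end{aligned}
$$
If $2k\bar m<m$, split one latent value into copies which share its likelihood equally. This changes neither $F$ nor the information in a call.

By properties 1 and 3, in Family II,
$$\sum_\zeta e^{\ell_{i,z}}=e^{-P-Q+\sigma\tau v_a}\Big(1+\sigma\rho\sum_j\beta_j\xi_{j,a}\Big).$$
Summing over the remaining latent coordinates gives, in both families, $F=P-E+\text{const}$ with
$$
E=\frac1n\sum_{i,j}\log\{1+\lambda R\,\beta_j\,t_{j,i}(v)\},
$$
where
$$
t_{j,i}=\frac{\sqrt M}k\sum_g\xi_{j,a}\chi(v_a/\sqrt M)\quad\text{(I)},\qquad t_{j,i}=\frac{\sum_g\xi_{j,a}\sinh(\tau v_a)}{\tau\sum_g\cosh(\tau v_a)}\quad\text{(II)}.
$$
We regard $e:=E/(\lambda R)$ and $f:=(P-E)/(\lambda R)$ as functions of $(x,v)$. Then $\nabla F(\theta)=\lambda\nabla f(x,v)$.

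### 6.2. Regularity and absence of stationary points

**Lemma 6.** *(a) As functions of $\theta$, $E$ and each $\ell_{i,z}+P$ have Hessians bounded by a universal $C_1$, and $\|\nabla\ell_{i,z}-\nabla\ell_{i,z'}\|\le C\sqrt{\bar\kappa}$.*

*(b) If $v$ is in the cube, then $\|\nabla_xe\|\le C_2$ for a universal $C_2$, and $\|\nabla_ve-\sum_j\beta_j\xi_j\|\le1/100$.*

*Proof.* (a) Locally, only one index $j$ contributes. Passing from $(x,v)$ to $\theta$ divides gradients by $R$ and Hessians by $R^2$.

In Family I, the linear form $v_a/\sqrt M$ has norm $1$. So $R^2\beta_j\xi_{j,a}\chi(v_a/\sqrt M)$ is bounded by $3/16$, with $\theta$-gradient at most $CR$ and $\theta$-Hessian at most $C$. The claims follow.

In Family II, $\rho\le R^2$ and $\log\bar m\le R$, and $R\ge\log2$ if $\bar m>1$. So $\rho\beta_j$ and $\alpha_j\log\bar m$ have bounded first and second $\theta$-derivatives. The same holds for the logarithmic terms of $\ell_{i,z}$, because $2\rho\le1/2$ and $s\mapsto\log(\bar m-1+e^s)$ has first and second derivatives in $[0,1]$.

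The linear map $\theta\mapsto s:=\tau v$, into $\mathbb R^M$ with its standard norm $|\cdot|$, has operator norm $\tau\sqrt M/R=\sqrt{\bar\kappa}$. This gives the bound on the score differences.

Let $s_i\in\mathbb R^k$ be block $i$ of $s$, and consider the law on $(g,\sigma)$ proportional to $e^{\sigma s_{i,g}}$. Its log-partition function is $\log\sum_g2\cosh s_{i,g}$, and the mean of $\sigma\xi_{j,a}$ under it is $\tau t_{j,i}$. The first two derivatives in $s_i$ of these functions are cumulants of bounded variables, so they are bounded by $C$. Along a unit direction in $\theta$, the second derivatives of $Q$ and $E$ are therefore at most
$$Cn^{-1}\sum_i(1+|\dot s_i|^2)\le C(1+\bar\kappa/n)\le 2C$$
in absolute value.

(b) On the cube, $|t_{j,i}|\le2$, which gives the bound on $\nabla_xe$. Coordinate $a=(i,g)$ of $\nabla_ve$ is
$$\sum_j\frac{\beta_j\,k\,\partial_at_{j,i}}{1+\lambda R\beta_jt_{j,i}} .$$
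In Family I, $k\partial_at_{j,i}=\xi_{j,a}$. In Family II,
$$
k\,\partial_at_{j,i}=\frac{\xi_{j,a}\cosh(\tau v_a)-\tau t_{j,i}\sinh(\tau v_a)}{k^{-1}\sum_{g'}\cosh(\tau v_{i,g'})}=\xi_{j,a}+O(\tau^2).
$$
The claim follows because $\lambda R$ and $\tau$ are small. ∎

By (a), $\nabla e$ is $B_0$-Lipschitz with $B_0:=C_1R/\lambda$. We now fix
$$
A:=20(C_2+2),\qquad B:=\big\{1+100\,(3+2A\|\Psi'_1\|_\infty)\big\}B_0 .
$$
The Hessian of $\Phi$ is block tridiagonal with bounded blocks, and $\Omega$ locally has one term. As $\lambda\le R$, the $\theta$-gradient of $P$ is $C$-Lipschitz. Hence so is that of every $\ell_{i,z}$.

We next bound the gap. Since $e(x,0)=0$, Lemma 6 gives $e\le4+2\|v\|+\frac{B_0}2\|v-\bar v\|^2$. Also $\Phi\ge-2J$, $\Omega\ge0$ and $f(0)=0$. Therefore
$$F(0)-\inf F\le\lambda R(2AJ+6)\le3AJ\lambda R .$$
We take $J:=\lfloor\Delta/(3A\lambda R)\rfloor$. It is at least $1$, because $\Delta\ge1$ and $\lambda R$ is small.

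**Lemma 7.** *Let $\xi$ be a sign vector and let $\langle\xi,\tanh v\rangle\le3/8$. Suppose that $\xi_aw_a\le\xi_av_a-\operatorname{sech}^2v_a$ whenever $\xi_av_a\le1/2$. Then $\|w\|\ge1/20$.*

*Proof.* Since $\tanh(1/2)>0.46$, at least a fraction $1/20$ of the coordinates satisfy $\xi_av_a\le1/2$. For $s\le1/2$, we have $s-\operatorname{sech}^2s=s+\tanh^2s-1\le-1/4$. So $\|w\|^2\ge1/320$. ∎

**Lemma 8.** *If $y_J\le3/8$, then $\|\nabla f(x,v)\|>1/100$.*

*Proof.* Suppose that $\|\nabla f\|\le1/100$. Let $j$ be the index with $x\in S_j$, or any index if there is none. Then
$$
\nabla_vf=v+B(v-\bar v)-\mu\,\xi_j\operatorname{sech}^2v-\nabla_ve,\qquad\mu:=A\omega_j(1+y_j)\Psi_1'(\pi_j),
$$
and $0\le\mu\le2A\|\Psi_1'\|_\infty$.

*The register is close to the cube.* The coordinates of $v$ and $v-\bar v$ never have opposite signs. With Lemma 6(b) at $(x,\bar v)$, this gives $B\|v-\bar v\|\le3+\mu+B_0\|v-\bar v\|$. By the choice of $B$, $B_0\|v-\bar v\|\le1/100$. So at $(x,v)$,
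$$
\|\nabla_ve-\beta_j\xi_j\|\le2/100,\qquad\|\nabla_xe\|\le C_2+1 .
$$

*The lock is inactive.* Suppose that $b_j\ge3/8$ and $\pi_j\le3/8$. Then $\beta_j=1$, and Lemma 7 applies to
$$w:=v+B(v-\bar v)-\mu\xi_j\operatorname{sech}^2v-\xi_j .$$
It gives $\|\nabla_vf\|\ge1/20-2/100$, a contradiction. So $b_j<3/8$ or $\pi_j>3/8$. In either case $\Omega$ vanishes near $(x,v)$, and $\nabla_xf=A\nabla\Phi-\nabla_xe$.

*The chain has a large gradient.* Let $l$ be the first index with $y_l\le3/8$. Then $\Psi(y_{l-1})=1$, so
$$\nabla_{x_l}\Phi=x_l-(1+\mu')u_l\operatorname{sech}^2x_l,$$
where $\mu'=\Psi'(y_l)(1+y_{l+1})\ge0$ if $l<J$, and $\mu'=0$ if $l=J$. Lemma 7 gives $\|\nabla\Phi\|\ge1/20$. Hence $\|\nabla_xf\|\ge A/20-C_2-1=1$, a contradiction. ∎

### 6.3. The cost of opening the locks

**Lemma 9.** *There is a universal $c_2>0$ such that the following holds for $D$ large enough. For any algorithm making at most $c_2JM\bar m$ calls, the output satisfies $y_J<1/8$ with probability at least $3/4$.*

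*Proof.* Condition on the random seed of the algorithm. Consider a call at a point where $y_l<1/8$ for all $l\ge j$. Near this point, $\Psi_1(y_l)=\Psi_2(y_l)=0$ for $l\ge j$. Hence $b_l=0$ for $l>j$, and $\omega_j=\Psi(y_{j-1})$. Apart from the data of levels below $j$, the function $\ell_{i,z}$ then involves only:

- **(α)** the term $-\Psi(y_{j-1})(1+y_j)\Psi_1(\pi_j)$ of $\Phi+\Omega$, which vanishes locally if $\pi_j<1/8$;
- **(β)** whether the call is a *hit*, meaning $\zeta=\zeta_{j,a}$, and in that case the sign $\xi_{j,a}$. In Family I every call is a hit.

Define an ideal game with a current level $j$, initially $1$. Each call is answered with $\Psi_1(y_l)$ and $\Psi_2(y_l)$ replaced by $0$ for all $l\ge j$. If the call has $\pi_j\ge1/8$, level $j$ is *passed*: all its data are disclosed, and the next call is made at level $j+1$. Otherwise only (β) is disclosed. In both cases the answer is a function of the disclosed information. The game stops when level $J$ is passed.

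*The ideal game agrees with the real one.* Until level $l$ is passed, the ideal game does not use $u_l$. By Hoeffding's inequality, the probability that a given call, or the output, is made at a level at most $l$ and has $y_l\ge1/8$ is at most $e^{-D/128}$. For large $D$, a union bound shows that with probability at least $7/8$ this never happens. On that event the two games agree until level $J$ is passed, and an output produced earlier has $y_J<1/8$.

*Each level is slow.* When level $j$ starts, $(\xi_j,\zeta_j)$ is uniform given the past. Consider the continuation in which (α) is deleted and the level is never passed. It makes the same calls as the ideal game, up to and including the first one with $\pi_j\ge1/8$. In this continuation, the undisclosed signs stay independent and uniform.

Take a coordinate $a$ which has not been hit and has been tried fewer than $\bar m/2$ times. A call on it is a hit with conditional probability at most $2/\bar m$. Among $t$ calls, at most $2t/\bar m$ coordinates are tried $\bar m/2$ times or more. So the mean number of signs disclosed by $t$ calls is at most $4t/\bar m$.

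While at most $M/16$ signs are disclosed, $\pi_j\ge1/8$ requires the other signs to contribute at least $1/16$. This has conditional probability at most $e^{-M/512}$ per call. Level $j$ is therefore passed within $t$ calls with conditional probability at most
$$
\frac{64\,t}{M\bar m}+te^{-M/512}\le\frac{C_3\,t}{M\bar m}.
$$
The last inequality is immediate if $\bar m=1$. If $\bar m>1$, it follows from $M\ge1/(32\lambda^2)\ge1024\log m$.

Take $t:=M\bar m/(16C_3)$. By Markov's inequality, with probability at least $7/8$, fewer than $J/2$ levels are passed within $t$ calls each. On this event, passing all levels takes more than $Jt/2$ calls. The lemma follows with $c_2=1/(32C_3)$. ∎

**End of the proof of Theorem 4.** Replace $\theta$ with $\theta/C_4$ in all the functions, for a large universal $C_4$. By Section 6.2, the instances then satisfy A1 and A2, and $\|\nabla F\|>\lambda/(100C_4)$ whenever $y_J<1/8$. Choose $C_0:=200C_4$, so that this bound equals $2\sqrt\epsilon$.

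Suppose an algorithm makes at most $c_2JM\bar m/4$ calls on average on every instance. By Markov's inequality and Lemma 9, its output has $y_J<1/8$ with probability at least $1/2$ on the random instance. So $\mathbb E\|\nabla F(\hat\theta)\|^2\ge2\epsilon$ on some instance. Consequently,
$$
\mathcal K\ge\frac{c_2}4JM\bar m\ge\frac{cN\Delta}{\lambda R}.
$$
With Family II and (7), this gives the second term of the theorem. If $\lambda\sqrt N\le1/4$, Family I gives the first term. Otherwise $N\epsilon\ge c$, so $\log(1+(N\epsilon/\bar\kappa)^{1/4})\le C\sqrt{N\epsilon}$, and the first term is at most $C$ times the second. ∎

*Remark.* The hard functions $\ell_{i,z}$ are bounded above. After subtracting a constant, the $e^{\ell_{i,z}}$ are the probabilities $\mathbb P_\theta(Y=i,Z=z)$ of a statistical model whose remaining mass lies on an outcome that was not observed.

## 7. Proof of Theorem 5

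Take $c_0:=c_1/4$, with $c_1\le1$.

**(i)** The lower bound follows from Theorem 4, using $\log(1+t)\le t$ for the middle term and $N\epsilon/\bar\kappa\le m$ for the last one. For the upper bound, use linearized increments. Then (5) is
$$
O\Big(\frac{N\Delta}{r\sqrt\epsilon}+\frac{(1+r\Gamma)\sqrt N\Delta}{\epsilon}\Big),
$$
and we choose $r=\frac12\wedge(N\epsilon)^{1/4}\Gamma^{-1/2}$.

**(ii)** Put $u:=\sqrt{N\epsilon}$. The claimed order is $(\sqrt N\Delta/\epsilon)\,u/\log(1+u)$. The first term of Theorem 4 gives the lower bound when $u\le1$, and the second term gives it when $u\ge1$.

For the upper bound, use swap increments with $r=\frac12\log(1+u)$, so that $\Lambda=3/2$ and $\mathsf c=C(1+u)$. The second term of (5) has the claimed order. The third is no larger up to a constant, because $\sqrt{1+u}\le u/\log(1+u)$. Neither is the first, because $r\sqrt\epsilon\le\sqrt\epsilon\log(1+\sqrt m)\le1$.

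**(iii), lower bound.** Apply Theorem 4 with $n':=\lfloor c_0\kappa/\epsilon\rfloor\in[1,n]$ examples and accuracy $4\epsilon$. Repeat each example $\lfloor n/n'\rfloor$ times, and complete the data set with examples having $\ell_{i,z}\equiv0$. Up to an additive constant, this multiplies $F$ by a factor in $[1/2,1]$. Hence $\mathcal K\ge cn'm\Delta/(\sqrt\epsilon\log m)$, which is the last term.

For the other terms we use [8, Theorem 3.1]. It gives universal $n_0,p_0>0$ with the following property. Let $n\ge n_0$ and $\epsilon'\le c\Delta$, and consider averages of $n$ functions with $1$-Lipschitz gradients and initial gap at most $\Delta$. A randomized algorithm which returns $\|\nabla F\|^2\le\epsilon'$ with a fixed failure probability below $p_0$ needs at least $c(n+\sqrt n\Delta/\epsilon')$ component calls.

Such averages are instances of (1) with $\ell_{i,z}$ independent of $z$. Markov's inequality, applied to the error and to the number of calls, transfers the bound to $\mathcal K$; we decrease $c_1$ if necessary. For $n<n_0$, these terms are dominated by the last one.

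**(iii), upper bound.** Write $-\nabla F=h^1+h^2$, where $h^l:=n^{-1}\sum_ih_i^l$ and
$$
h^1_i:=\nabla\ell_{i,1},\qquad h_i^2:=\sum_zp_i(z;\cdot)(\nabla\ell_{i,z}-\nabla\ell_{i,1}).
$$
Run Algorithm 1 without a trust set and with $\mathsf S_k=\mathsf S_k^1+\mathsf S_k^2$. Each part has its own coin and its own increments $h^l_i(\theta')-h^l_i(\theta)$, with $i$ uniform. These increments cost $2$ and $2m$ calls respectively. By A1, A2 and Pinsker's inequality, they satisfy (4) for $h^l$ with $\Lambda_1^2=1$ and $\Lambda_2^2=8\kappa$.

Take $\mathsf p_1=n^{-1/2}$, $\mathsf p_2=\sqrt\epsilon$ and $\mathsf b_l=\lceil2\Lambda_l^2/\mathsf p_l\rceil$. Reset $\mathsf S^1$ exactly, with $n$ calls. Reset $\mathsf S^2$ by averaging over $\lceil8\kappa/\epsilon\rceil$ independent uniform examples. Since $\|h_i^2\|^2\le\kappa$, this reset has mean squared error at most $\epsilon/8$.

Repeat the proof of Theorem 3 with the potential $F+\sum_l\|\mathsf S^l-h^l\|^2/(2\mathsf p_l)$, using $\|\mathsf S-h\|^2\le2\sum_l\|\mathsf S^l-h^l\|^2$. The inexact resets add at most $\epsilon/16$ per iteration, and at most $\sqrt\epsilon/16$ initially. Thus
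$$
\frac14\sum_{k<K}\mathbb E\|\nabla F(\theta_k)\|^2\le\Delta+\frac{K\epsilon+\sqrt\epsilon}{16}.
$$
So $K=\lceil8\Delta/\epsilon\rceil$ iterations suffice. The initialization costs $O(n+m\kappa/\epsilon)$ calls, and each iteration costs $O(\sqrt n+m\kappa/\sqrt\epsilon)$ calls on average. ∎
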